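\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\diam}{diam}

\title{The Speed--Accuracy Law for Reconnaissance of a Random Field with Independent Lattice Heights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baronov and Baillieul score a robot that explores a planar field by a conditional entropy: that of the partition cut out by the critical level sets, given the partition cut out by the isolines the robot has traced. We determine how small this entropy can be made for a given distance traveled. The field is the piecewise linear interpolation of independent standard Gaussian values on an $n\times n$ rhombus of the triangular lattice, and measurements are exact. For large $n$ and expected distance $bn^2$, the infimum of the expected entropy is $8\log_2(1/(b+n^{-1/4}))+O(1)$ if $b\le1$, is of order $b^{-4/3}$ if $1\le b\le cn^{3/4}$, and is zero if $b\ge Cn^{3/4}$. The lower bounds hold even when the field is known in advance. The upper bounds come from robots that start with no measurements.

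For the same field and $1\le b\le cn^{3/4}$, every scan of predetermined levels leaves expected entropy at least $c/b$, and equally spaced levels leave $b^{-4/7}$ up to a logarithmic factor. The expected total length of the critical level sets is of order $n^{11/4}$. So is the expected rate of saddle interchanges in the contour tree when the field is rotated in time with an independent copy of itself.
\end{abstract}

\section{Introduction}

A mobile sensor surveying a terrain, a temperature field or a chemical concentration pays for its information in distance traveled. This cost has been studied when the aim is to estimate the values of the field \cite{Low,Suryan}. Sampling and travel costs have also been studied for locating a single level set \cite{Bachoc,Kearns}.

Baronov and Baillieul \cite{BB} proposed a different aim, the topology of the whole field. The critical level sets divide the domain into a {\it topology induced partition} $\M$. The isolines that a robot has traced divide it into a {\it data induced partition} $\V$. The conditional entropy $H(\M|\V)$ measures the work that remains. Their purpose was to understand how accuracy trades against speed in a random field. They gave a strategy that drives an upper bound on $H(\M|\V)$ to zero once all extrema are known \cite[Thm.~6]{BB}, and they compared strategies by simulation, counting motion programs. They did not determine a rate for random fields or a limit on what other strategies could do, and we know of no later work that does.

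The present paper finds the optimal tradeoff, with effort measured by distance, for one random field: independent Gaussian heights on the triangular lattice, interpolated linearly over a rhombus of side $n$. The lattice spacing plays the role of the correlation length. Theorem~\ref{thm:main} shows that with expected distance $\ell\le n^2$, the best strategies acquire on average
\begin{equation}\label{eq:bits}
8\log_2\left(1+\ell/n^{7/4}\right)+O(1)
\end{equation}
of the $2\log_2n+O(1)$ bits in $\M$. For $n^2\le\ell\le cn^{11/4}$ the expected remainder is of order $(\ell/n^2)^{-4/3}$, and a distance of order $n^{11/4}$ is necessary and sufficient to make it arbitrarily small.

Two points about the scope of this result should be kept in mind. First, the theory in \cite{BB} concerns Morse functions that are constant on the boundary, and the simulations there use a squared exponential covariance. We use the lattice field, with a free boundary, and prove nothing about that covariance. Second, a robot can read every lattice value in distance $O(n^2)$. Beyond that budget, $H(\M|\V)$ measures how much of the contour map remains to be traced, even though the field itself is known. In \eqref{eq:bits} no such survey is affordable.

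The exponents come from percolation. A contour of diameter $R$ typically has length $R^{7/4}$ and a level within $R^{-3/4}$ of zero. Cutting the domain into cells of diameter $R$ should therefore cost $R^{-1/4}$ per unit area and leave $2\log_2R$ bits. Saddles whose contours have diameter of order $R$ should have density $1/R$, so tracing them should cost $R^{3/4}$ per unit area. This picture of contours is classical in statistical topography \cite{Isichenko}, \cite[App.~B]{KHS}. Its rigorous basis is the work of Kesten \cite{Kesten}, Smirnov and Werner \cite{SW}, Du, Gao, Li and Zhuang \cite{DGLZ}, and Holden, Li and Sun \cite{HLS}.

Typical behavior does not settle the problem, because a strategy may select exceptional isolines from a continuum of levels. We prove a lower tail bound for isoline length that holds at all levels simultaneously, and we convert it into a bound on entropy. We also exhibit many disjoint regions, each of which either contains a long traced isoline or contributes to the entropy. The matching strategies are a sparse sweep that follows only the zero level, and a multiscale rule for cutting the contour tree.

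The same estimates bear on two other questions from \cite{BB}, again for the lattice field. Theorem~\ref{thm:scan} shows that for large budgets, choosing isolines from the data gives a better exponent than any scan of fixed levels. Theorem~\ref{thm:time} finds how fast the critical level sets are rearranged in one model of a time-varying field.

The paper is organized as follows. Section~\ref{sec:top} describes the field and collects the percolation estimates. Section~\ref{sec:budget} defines strategies and states the main theorem. Section~\ref{sec:length} studies the lengths of isolines. The lower bounds are proved in Section~\ref{sec:info} and the strategies are analyzed in Section~\ref{sec:machine}. Section~\ref{sec:time} treats time variation, and Section~\ref{sec:end} lists open problems.

Logarithms are to base $2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp a'$ means $ca'\le a\le Ca'$. The recurring notation is listed below.
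\begin{itemize}
\item Topology
\begin{itemize}
\item $f$, $X$, $\mu$: the field, the domain and area.
\item $\xi(x)$: the contour through $x$.
\item $|\gamma|$, $N(\gamma)$: the length of $\gamma$ and the number of triangles it meets.
\end{itemize}
\item Reconnaissance
\begin{itemize}
\item $S$, $|S|$: the set of traced isolines and their total length.
\item $\M$, $\V(S)$: the topology induced and data induced partitions.
\end{itemize}
\item Information
\begin{itemize}
\item $D_n(b)$, $D_n^*(b)$: the optimal conditional entropies at budget $bn^2$, for a robot and for a planner who knows $f$.
\end{itemize}
\end{itemize}

\section{Topology of a lattice field}\label{sec:top}

\subsection{Contours and the contour tree}

Write points of the plane as $x=x_1+x_2e^{i\pi/3}$. The points with integer coordinates are the vertices of the triangular lattice. Distances and diameters refer to the norm $\|x\|=\max(|x_1|,|x_2|)$, whose closed balls are denoted by $\Lambda_r(x)$. Lengths of curves are Euclidean, and area is $d\mu=dx_1dx_2$. The domain is $X=[0,n]^2$, so $\mu(X)=n^2$. Removing from $X$ a coordinate box of side less than $n$ leaves a connected set.

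The values $f(v)$ at the vertices are independent standard Gaussians, and $f$ is affine on each triangle. Almost surely these values are distinct. A {\it contour} is a component of a level set of $f|_X$. An {\it isoline} is a contour that contains no vertex. It is either a simple loop or a simple arc with both ends on $\partial X$, and it divides $X$ into two sides. A {\it strand} is any arc or loop in a level set of $f$, in the whole plane, that contains no vertex. The {\it size} $N(\gamma)$ of a strand or contour is the number of triangles it meets. A level set meets each triangle in at most one segment, and an arc of length $1$ meets boundedly many triangles. Hence
\begin{equation}\label{eq:size}
cN(\gamma)-C\le|\gamma|\le N(\gamma),\qquad|\gamma|\ge\tfrac12\diam\gamma .
\end{equation}

The contour through a vertex $v$ consists of arcs issuing from $v$. Those that return to $v$ are {\it petals}, and those that end elsewhere on the boundary are {\it legs}. The number of arc ends at $v$ is the number of sign changes of $f-f(v)$ along the neighbors of $v$ in $X$. An interior vertex is an extremum, a regular vertex or a {\it saddle} according as this number is $0$, $2$ or at least $4$. A boundary vertex is regular if the number is $1$. Vertices that are not regular are critical. As in \cite{BB}, $\M$ is the set of components of $X$ minus the contours of the critical vertices, and $\V(S)$ is the set of components of $X$ minus a finite set $S$ of isolines. Entropies are taken with respect to $\mu/n^2$, so that
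\[
H(\M|\V)=\frac1{n^2}\sum_{M\in\M}\sum_{V\in\V}\mu(M\cap V)\log\frac{\mu(V)}{\mu(M\cap V)} .
\]

Removing the contours of all the vertices leaves components that we call {\it strips}. We use the standard description of these by the augmented contour tree \cite{CSA}. A strip is a union of isolines that cross the same lattice edges, one for each level in an interval $(f(u),f(v))$. At the ends of the interval they converge to subsets of $\xi(u)$ and $\xi(v)$ that contain $u$ and $v$. Regarding this strip as an edge $uv$ makes the vertices of $X$ into a tree of maximum degree at most $6$, which is the quotient of $X$ by its contours. Each cell of $\M$ corresponds to a path in the tree along which the level is monotone.

For a finite partition $\V$, let $K_\V(x)$ be the number of strips that meet the cell containing $x$. Since the strips refine $\M$,
\begin{equation}\label{eq:count}
H(\M|\V)\le\frac1{n^2}\int_X\log K_\V\,d\mu\le2\log(n+1).
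\end{equation}

\subsection{Isolines as percolation interfaces}

At level $h$, color a vertex {\it high} if $f(v)>h$ and {\it low} otherwise. This is site percolation, and it is critical at $h=0$. A strand at level $h$ follows a percolation interface, with a high path along one side and a low path along the other. The components of the level set that cross an annulus divide it into sectors whose sides alternate in color, so their number is even. One crossing strand therefore gives two arms of opposite colors. Three disjoint crossing strands give four alternating arms. So do two crossing strands that have the high color on the same side when run outward.

Let $\pi_j(h;r,R)$ be the probability of $j$ alternating arms across $\Lambda_R(0)\setminus\Lambda_r(0)$, with the value $1$ if $R\le r$. Centers and radii are rounded to lattice values without comment, since this affects only constants. We quote four results.

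\begin{itemize}
\item[(P1)] If $1\le r\le R$ and $|h|\le R^{-3/4}$, then
\[
\pi_2(h;r,R)\asymp(r/R)^{1/4},\qquad\pi_4(h;r,R)\asymp(r/R)^{5/4}.
\]
At $h=0$ this is \cite[Eq.~(1.6)]{DGLZ} together with quasi-multiplicativity. The extension in $h$ is Kesten's stability of arm events up to the correlation length, which is of order $|h|^{-4/3}$. See \cite{Kesten}, \cite[Secs.~4.5, 6.1, 7.3]{Nolin} and \cite[Sec.~1.1]{DGLZ}.

\item[(P2)] If $h\ge0$ and $R\ge1$, a high path of diameter at least $R$ meets $\Lambda_{10R}(0)$ with probability at most $C\exp(-cR\min(h,1)^{4/3})$ \cite[Sec.~7.4]{Nolin}. The same holds for low paths at level $-h$.

\item[(P3)] At $h=0$, the annulus $\Lambda_{2r}(0)\setminus\Lambda_r(0)$, $r\ge2$, contains a surrounding circuit of a prescribed color with probability at least $c$. This is the Russo--Seymour--Welsh theorem \cite[Sec.~2.3]{Nolin}.

\item[(P4)] Let $\Omega$ be a Jordan domain with smooth boundary and two marked boundary points. In the lattice approximation of $s\Omega$, color one boundary arc high and the other low, and color the interior at level $0$. Rescale the interface between the marked points by $1/s$, and run it at a suitable rate of order $s^2\pi_2(0;1,s)\asymp s^{7/4}$ edges per unit time. As $s\to\infty$, it converges in law, uniformly as a parametrized curve, to a continuous curve of finite positive duration \cite[Thm.~1.4, Rem.~1.7]{HLS}.
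\end{itemize}

By (P3) and monotonicity, at any level the rarer color crosses the annulus in (P3) with probability at most $1-c$. The van den Berg--Kesten inequality then bounds the expected number of crossing strands by a constant. Covering $\Lambda_R(0)$ by boundedly many smaller boxes gives, for every $h$ and $R\ge1$,
\begin{equation}\label{eq:few}
\E\,\#\{\text{components of }\{f=h\}\text{ of diameter}\ge R/2\text{ meeting }\Lambda_R(0)\}\le C.
\end{equation}

\begin{lemma}\label{lem:basic}
For all $h$, all $R\ge1$, all $x\in X$ and every triangle $T$ at distance $d$ from $x$,
\begin{align}
\pi_2(h;3,R)&\le CR^{-1/4}\exp\left(-cR\min(|h|,1)^{4/3}\right),\label{eq:two}\\
\Prob(\diam\xi(x)\ge R)&\le C/R,\label{eq:tail}\\
\Prob(\xi(x)\text{ meets }T)&\le C(1+d)^{-5/4}.\label{eq:pair}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $L=\min(|h|,1)^{-4/3}$. If $R\le L$, then \eqref{eq:two} follows from (P1). Otherwise use (P1) up to radius $L/4$ and (P2) between the radii $R/2$ and $R$. This gives $CL^{-1/4}e^{-cR/L}$, which implies \eqref{eq:two} with a smaller $c$. Consequently, for any probability density $\varphi\le1$ and for $k=1,2$,
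\begin{equation}\label{eq:int}
\int\pi_2(h;3,R)^k\varphi(h)\,dh\le CR^{-(k+3)/4}.
\end{equation}
The value $f(x)$ is Gaussian with variance in $[1/3,1]$, and it depends only on a triangle containing $x$. Condition on $f(x)=h$. The event in \eqref{eq:tail} requires two arms around $x$ from radius $3$ to radius $R/2$. The event in \eqref{eq:pair} requires two arms from radius $3$ to radius $d/3$ around each of $x$ and $T$, and these events are independent. Now apply \eqref{eq:int}.
\end{IEEEproof}

In particular, at a fixed level every component of the level set in the whole plane is almost surely a loop.

\subsection{Partitions by zero isolines}

For an integer $R\in[1,n]$, let $G_R$ be the union of the rows $[0,n]\times\{kR\}$, $0\le k\le n/R$. Let $S_R$ be the set of isolines at level $0$ that meet $G_R$. Write $V_R(x)$ for the cell of $\V(S_R)$ containing $x$, and put $K_R=K_{\V(S_R)}$.

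\begin{lemma}\label{lem:grid}
We have $\E|S_R|\le Cn^2R^{-1/4}$. Moreover, for $x\in X$ and $t\ge1$,
\begin{equation}\label{eq:gridtail}
\Prob\left(K_R(x)+\mu(V_R(x))>tR^2\right)\le Ct^{-c}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
A triangle at distance $d$ from $G_R$ meets a member of $S_R$ with probability at most $C(1+d)^{-1/4}$. There are at most $Cn^2/R$ triangles for each integer $d\le R$, which gives the first claim.

A connected part of the contour tree with $k$ vertices meets at most $\max(1,6k)$ edges. Hence $K_R(x)$ and $\mu(V_R(x))$ are both at most $C(1+\diam V_R(x))^2$. It suffices to show that, for $R\le r<n/2$, we have $V_R(x)\subset\Lambda_r(x)$ except with probability $C(R/r)^c$.

Apply (P3) in disjoint annuli. Except with that probability, $\Lambda_r(x)$ contains a high circuit and a low circuit that surround $\Lambda_R(x)$. A loop $\gamma$ at level $0$ separates them. Choose $y\in G_R\cap\Lambda_R(x)$, and choose $z\notin\Lambda_r(x)$ on the same row. The segment $[y,z]$ crosses $\gamma$ an odd number of times, so it crosses some component $\xi$ of $\gamma\cap X$ an odd number of times. Thus $\xi$ belongs to $S_R$ and separates $y$ from $z$. It avoids the connected sets $X\cap\Lambda_R(x)$ and $X\setminus\Lambda_r(x)$, so it separates the first from the second.
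\end{IEEEproof}

\begin{corollary}\label{cor:HM}
$\E H(\M)=2\log n+O(1)$.
\end{corollary}
\begin{IEEEproof}
The upper bound is \eqref{eq:count}. A cell of $\M$ contains at most one zero isoline, so $H(\V(S_1)|\M)\le1$. Therefore
\[
H(\M)\ge H(\V(S_1))-1=2\log n-1-\frac1{n^2}\int_X\log\mu(V_1(x))\,d\mu(x),
\]
and \eqref{eq:gridtail} completes the proof.
\end{IEEEproof}

\section{Reconnaissance with a travel budget}\label{sec:budget}

A robot starts at the corner $0$, moves along a rectifiable path in $X$, and measures $f$ exactly along the way. As in \cite{BB}, it has a motion program that follows the isoline through its current position. It may also follow gradients or move in straight lines. A {\it strategy} chooses each motion, and when to stop, from the measurements made so far. Its output is the finite set $S$ of isolines that have been traced in full. Mapped extrema, which are also recorded in \cite{BB}, have no area and do not affect the entropy.

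\begin{definition}
$D_n(b)$ is the infimum of $\E H(\M|\V(S))$ over strategies whose expected path length is at most $bn^2$. $D_n^*(b)$ is the same infimum over all random finite sets $S$ of isolines with $\E|S|\le bn^2$.
\end{definition}

Clearly $D_n^*\le D_n$. In $D_n^*$ the set $S$ may depend on the whole field, and movement between isolines is free. A lower bound on $D_n^*$ therefore also applies to human operators, and to teams of robots charged for their total distance.

\begin{theorem}\label{thm:main}
For the field of Section~\ref{sec:top} there are constants $c,C,n_0$ such that the following holds for $n\ge n_0$, with $D$ equal to either $D_n$ or $D_n^*$.
\begin{itemize}
\item[(a)] If $0\le b\le1$, then $\displaystyle\left|D(b)-8\log\frac1{b+n^{-1/4}}\right|\le C$.
\item[(b)] If $1\le b\le cn^{3/4}$, then $cb^{-4/3}\le D(b)\le Cb^{-4/3}$.
\item[(c)] If $b\ge Cn^{3/4}$, then $D(b)=0$.
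\end{itemize}
\end{theorem}

The information acquired is $H(\M)-H(\M|\V)$, so part (a) and Corollary~\ref{cor:HM} give \eqref{eq:bits}. The next three sections prove the theorem.

\section{The lengths of isolines}\label{sec:length}

\subsection{Short strands are rare at every level}

\begin{proposition}\label{prop:short}
Let $x$ be a point and let $r,\epsilon>0$. The probability that some strand, at any level, meets $\Lambda_{4r}(x)$, has diameter at least $r$ and has length at most $\epsilon r^{7/4}$ is at most $C\exp(-c\epsilon^{-4/3})$.
\end{proposition}

We first treat a single box and a narrow window of levels. For an integer $s$, let $Q=[-3s,3s]\times[0,s]$. A {\it crossing} at level $h$ is a component of $\{f=h\}\cap Q$ that contains no vertex and joins the bottom of $Q$ to the top. The proof counts pivotal vertices, following the method of \cite{Kesten,GPS}.

\begin{lemma}\label{lem:window}
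For every $\delta>0$ there are $\theta,\eta\in(0,1)$ and $s_0$ with the following property. If $s\ge s_0$, then with probability at least $1-\delta$, all crossings at all levels $|h|<\eta s^{-3/4}$ have length at least $\theta s^{7/4}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:size}, it is enough to prove this with size in place of length.

{\it Step 1: level zero.} Take a smooth convex domain $\Omega$ whose intersection with $\{|x_1|\le4\}$ is $[-4,4]\times(1/4,3/4)$. Mark one boundary point on each side of this band. Within $Q$, the boundary of the lattice approximation of $s\Omega$ consists of two rows, to which (P4) assigns opposite colors.

A crossing of $Q$ at level $0$ contains a strand $\alpha$ that runs from the lowest interior row to the highest and stays between them. The high path and the low path along $\alpha$ each join these two rows. So every edge crossed by $\alpha$ has its high end connected to the high boundary arc and its low end connected to the low boundary arc. Such edges are crossed by the interface in (P4). Thus $\alpha$ follows a subpath of that interface, of diameter at least $s/4$.

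By (P4), the moduli of continuity of the rescaled interfaces are tight. Hence there is $\theta>0$ such that, for large $s$ and with probability at least $1-\delta/2$, all crossings at level $0$ have size at least $2\theta s^{7/4}$.

{\it Step 2: changing the level.} Move $h$ from $0$ to either end of the window. The sets of edges crossed by the components change only when $h$ passes a value $f(v)$ with $v\in Q$. A crossing at such a level persists at nearby levels with the same size, so these levels need no separate treatment.

Let $\zeta_v$ be the component of $\{f=f(v)\}\cap Q$ containing $v$, and define its petals and legs relative to $Q$. Call $v$ {\it active} if $\zeta_v$ meets both the top and the bottom. Passing an inactive vertex does not affect the crossings. Suppose that $v$ is active, is interior to $Q$, and has exactly two legs. Then, both just before and just after the passage, exactly one crossing runs along $\zeta_v$, and it follows both legs. Its size changes by at most
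\[
\Delta_v=6+\text{the total size of the petals of }\zeta_v .
\]
Call all other active vertices {\it disruptive}. Set $\Delta_v=0$ for inactive and disruptive vertices. We shall prove that, uniformly in $|h|\le s^{-3/4}$,
\begin{equation}\label{eq:flips}
\sum_{v\in Q}\Prob(v\text{ disruptive}\mid f(v)=h)\le Cs^{3/4},\qquad
\sum_{v\in Q}\E[\Delta_v\mid f(v)=h]\le Cs^{5/2}.
\end{equation}
Granting this, integrate over the window. A disruptive vertex is passed with probability at most $C\eta$. The sum of $\Delta_v$ over the vertices passed has expectation at most $C\eta s^{7/4}$. So for small $\eta$, with probability at least $1-\delta/2$, no disruptive vertex is passed and the sum is at most $\theta s^{7/4}$. In that case every crossing in the window comes from a crossing at level $0$ whose size differs by at most $\theta s^{7/4}$. The lemma then follows from Step~1.

{\it Step 3: disruptive vertices.} Fix a vertex $u$ and a closed half-plane bounded by a coordinate line through $u$. For $1\le r\le R\le s$, let $q$ be the probability that a strand at level $h$ crosses $\Lambda_R(u)\setminus\Lambda_r(u)$ inside this half-plane. One of the two choices for the high side of the strand has probability at least $q/2$. A half-turn about the midpoint of an edge leaving the half-plane at $u$ produces an independent copy of that event. The two events together give four alternating arms between the radii $r+1$ and $R-1$. By (P1),
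\[
q\le C(r/R)^{5/8}.
\]

Let $v$ be at distance $d$ from $\partial Q$, and let $u$ be a nearest vertex of $\partial Q$. If $v$ is disruptive and $d>0$, it has at least three legs, so there are four alternating arms from $v$ to distance $d$. For every $d$, the set $\zeta_v$ has diameter at least $s$. It therefore crosses the annulus about $u$ with radii $2d+2$ and $s/2$, when that annulus is nonempty, and it does so inside a half-plane. The two events involve disjoint sets of vertices, so their joint probability is at most
\[
C(1+d)^{-5/4}\left((1+d)/s\right)^{5/8}.
\]
There are at most $Cs$ vertices for each $d\le s/2$. Summing gives the first bound in \eqref{eq:flips}.

{\it Step 4: petals.} Suppose that $v$ is active with two legs, and that a petal meets a triangle $T$ at distance $t$ from $v$, where $50\le t\le6s$. One leg reaches distance $s/2$ from $v$. Together with the two ends of the petal, it gives four alternating arms from $v$ to distance $t/12$. The petal gives two arms from $T$ to distance $t/12$. If $2t<s/2$, the leg also gives two arms around $v$ between the radii $2t$ and $s/2$. These three regions are disjoint, so the probability is at most
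\[
Ct^{-5/4}\,t^{-1/4}\,(t/s)^{1/4}=Ct^{-5/4}s^{-1/4}.
\]
The sum over $T$ is at most $Cs^{1/2}$. The triangles with $t<50$ and the constant $6$ contribute at most $C$. Summing over $v$ gives the second bound in \eqref{eq:flips}.
\end{IEEEproof}

A standard coarse-graining argument now gives the proposition.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:short}]
Apply Lemma~\ref{lem:window} with a small absolute constant $\delta$, chosen below. Let $s\ge s_0$ be an integer and suppose that $m=\lfloor r/(2s)\rfloor\ge4$. Put $w=\eta s^{-3/4}$. Consider the strands of diameter at least $r$ that meet $\Lambda_{4r}(x)$.

If one of them has level at least $w$, then at level $w$ a high path of diameter at least $r/2$ meets $\Lambda_{5r}(x)$. By (P2), this has probability at most $Ce^{-cm}$. Levels at most $-w$ are treated symmetrically.

For the remaining levels, call $z\in s\mathbb Z^2$ {\it good} if the conclusion of Lemma~\ref{lem:window} holds in each of the four copies of $Q$ that cover $\Lambda_{3s}(z)\setminus\Lambda_{2s}(z)$. This fails with probability at most $4\delta$. A strand of diameter at least $r$ that meets the box $z+[0,s]^2$ must leave $\Lambda_{3s}(z)$, so it contains a crossing of one of the four copies. If $z$ is good, the strand therefore has length at least $\theta s^{7/4}$ in $\Lambda_{3s}(z)$.

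The boxes met by the strand contain a self-avoiding chain of $m$ touching boxes that starts at a box meeting $\Lambda_{4r}(x)$. There are at most $Cm^28^m$ such chains. From each chain select, by a fixed rule, at least $m/169$ sites $z$ at mutual distances at least $7s$. The sets $\Lambda_{3s}(z)$ are then disjoint, so the selected sites are good independently. At least half of them fail with probability at most $2^m(4\delta)^{m/338}$. For small $\delta$, the union bound over chains is at most $Ce^{-m}$. Thus, except with probability $Ce^{-cm}$, all the strands considered have length at least $c_*rs^{3/4}$, where $c_*>0$ is an absolute constant.

By \eqref{eq:size}, the event in the proposition is empty unless $\epsilon r^{3/4}\ge1/2$. In that case take $s=\lceil B\epsilon^{4/3}r\rceil$, where the constant $B$ is large enough that $s\ge s_0$ and $c_*rs^{3/4}>\epsilon r^{7/4}$. Then $r/s\asymp\epsilon^{-4/3}$, which proves the claim if $m\ge4$. If $m<4$, then $\epsilon$ is bounded below, and it suffices to increase $C$.
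\end{IEEEproof}

\subsection{Saddles with long contours}

Call a vertex {\it central} if it lies in $[n/4,3n/4]^2$.

\begin{lemma}\label{lem:long}
There are positive constants $\kappa,c_1,R_0$ such that the following holds whenever $R_0\le R\le c_1n$ and $|h|\le R^{-3/4}$.
\begin{itemize}
\item[(a)] With probability at least $cR^{-1/4}$, a given triangle meets a loop at level $h$ of size at least $7\kappa R^{7/4}$ and diameter at most $n/8$.
\item[(b)] Let $v$ be central and condition on $f(v)=h$. With probability at least $cR^{-1/4}$, the vertex $v$ is a saddle, $\xi(v)$ avoids $\partial X$, and $N(\xi(v))\ge\kappa R^{7/4}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Two arms of opposite colors across an annulus force a strand to cross it. All triangles are equivalent under translations and half-turns. So by (P1), a given triangle meets a loop of diameter at least $R/2$ with probability at least $cR^{-1/4}$.

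Let $p$ be the probability that it meets such a loop of size less than $7\kappa R^{7/4}$. Summing over the triangles of $\Lambda_R(0)$ and using \eqref{eq:few} gives $R^2p\le C\kappa R^{7/4}$. By \eqref{eq:two}, the loop has diameter greater than $n/8$ with probability at most $Cn^{-1/4}$. Taking $\kappa$ and $c_1$ small proves (a).

(b) Let $O_v$ be the lattice hexagon of side $2$ centered at $v$. It has $24$ triangles and $12$ boundary edges. Apply (a) to a triangle at $v$. The part of the loop outside $O_v$ consists of at most six strands, and for large $R_0$ one of them has size at least $\kappa R^{7/4}$. So with probability at least $cR^{-1/4}$ there is a strand of this size outside $O_v$ that ends on $\partial O_v$. This last event does not involve $v$ or its six neighbors.

We connect the strand to $v$ by a {\it local recoloring}. The edge on which it ends has endpoints $v+2\omega$ and $v+\omega+\omega'$, where $\omega,\omega'$ are consecutive unit lattice vectors. Require $v+\omega$ to have the color of the first endpoint and $v+\omega'$ the color of the second. Require the other four neighbors to continue the alternation around $v$. Since $|h|\le1$, this has conditional probability at least $c$. When $f(v)=h$, it makes $v$ a saddle, and the strand continues through three triangles to $v$.

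Finally, $\xi(v)$ reaches $\partial X$ with probability at most $Cn^{-1/4}$, by \eqref{eq:two}. Decreasing $c_1$ if necessary proves (b).
\end{IEEEproof}

\section{Limits on information acquisition}\label{sec:info}

In this section $S$ is any random finite set of isolines with $\E|S|\le bn^2$, and $\V=\V(S)$.

\subsection{Small budgets}

\begin{proposition}\label{prop:capacity}
For every $R\in(0,n]$,
\[
\E H(\V)\le2\log(n/R)+CR^{1/4}b+C.
\]
\end{proposition}
\begin{IEEEproof}
Let $I(\xi)$ be the side of an isoline $\xi$ with the smaller area, ties being broken arbitrarily. If $\diam\xi<n/2$, then $I(\xi)$ lies in the smallest coordinate box containing $\xi$. So in every case
\begin{equation}\label{eq:inside}
\diam(\xi\cup I(\xi))\le2\diam\xi .
\end{equation}
The sets $I(\xi)$ are nested or disjoint. Indeed, two of them could otherwise only overlap and cover $X$, which their areas forbid. Hence $\V$ consists of one outer cell and one cell $V_\xi\subset I(\xi)$ for each $\xi\in S$. We have
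\[
n^2H(\V)=2n^2\log(n/R)+\sum_{V\in\V}\mu(V)\log\frac{R^2}{\mu(V)} .
\]
We use the inequality $a\log(t/a)\le t$, valid for $a,t>0$. It bounds the term of the outer cell by $R^2\le n^2$. For an isoline $\xi$, put $u=|\xi|/R^{7/4}$. Taking $t=uR^2=R^{1/4}|\xi|$ gives
\begin{equation}\label{eq:price}
\mu(V_\xi)\log\frac{R^2}{\mu(V_\xi)}\le R^{1/4}|\xi|+\mu(V_\xi)\log\frac1u .
\end{equation}
The last term is at most $0$ if $u\ge1$. If $u<1$ and $\diam\xi\le Ru^{8/15}$, then \eqref{eq:inside} bounds it by
\[
4R^2u^{16/15}\log(1/u)\le CR^2u=CR^{1/4}|\xi|.
\]

Call an isoline {\it exceptional} if $u<1$ and $\diam\xi>Ru^{8/15}$. Let $W(x)$ be the supremum of $\log(1/u)$ over all exceptional isolines of $f$ with $x\in I(\xi)$, and let $W(x)=0$ if there are none. The function $W$ does not depend on $S$. Since the cells $V_\xi$ are disjoint, summing \eqref{eq:price} gives
\[
n^2H(\V)\le2n^2\log(n/R)+n^2+CR^{1/4}|S|+\int_XW\,d\mu .
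\]

It remains to show that $\E W(x)\le C$. Consider an exceptional isoline with $x\in I(\xi)$ and $2^{-k}\le u<2^{1-k}$, where $k\ge1$. Its diameter lies in $[r,2r)$ for some $r=2^{i-8k/15}R$ with $i\ge0$ an integer. By \eqref{eq:inside} it meets $\Lambda_{4r}(x)$, and
\[
|\xi|\le2^{1-k/15-7i/4}\,r^{7/4}.
\]
The bound in Proposition~\ref{prop:short} is at most $C\epsilon$. Therefore
\[
\E W(x)\le C\sum_{k\ge1}\sum_{i\ge0}k\,2^{-k/15-7i/4}\le C.
\]
\end{IEEEproof}

Take $R=(b+n^{-1/4})^{-4}$, so that $R\le n$ and $R^{1/4}b\le1$. Since $H(\M|\V)\ge H(\M)-H(\V)$, Corollary~\ref{cor:HM} gives $\E H(\M|\V)\ge2\log R-C$. This is the lower bound in Theorem~\ref{thm:main}(a).

\subsection{Large budgets}

A long saddle contour has a thin band of isolines on each side. The next proposition shows that leaving both bands untraced has a definite cost in entropy.

\begin{proposition}\label{prop:collar}
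Let $R_0\le R\le c_1n$, with $R_0$ sufficiently large. To each central vertex $v$ one can assign a weight $w_v\in[0,1]$ and a union of isolines $A_v$, both depending only on $f$, with the following properties.
\begin{itemize}
\item[(a)] $\E[w_v\mid f(v)=h]\ge cR^{-1/4}$ for $|h|\le R^{-3/4}$.
\item[(b)] The sets $A_v$ are disjoint. Every isoline in $A_v$ has length at least $cR^{7/4}$ and level within $\kappa^{-1}R^{-7/4}$ of $f(v)$.
\item[(c)] For every finite set $S$ of isolines,
\[
n^2H(\M|\V(S))\ge c\sum_{v:\ \text{no member of }S\text{ lies in }A_v}w_v .
\]
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Write $h=f(v)$ and $N=N(\xi(v))$. Set $w_v=0$ and $A_v=\emptyset$ unless $|h|\le R^{-3/4}$, the event of Lemma~\ref{lem:long}(b) occurs, and
\begin{equation}\label{eq:gap}
|f(u)-h|>2/N\quad\text{for every vertex }u\ne v\text{ of a triangle meeting }\xi(v).
\end{equation}
Suppose that these conditions hold. The contour $\xi(v)$ has at most three petals. Choose a largest one, $\gamma$, by a rule that depends only on the colors at level $h$. The triangles that meet $\gamma$ and do not contain $v$ form a chain of at least $N/4$ triangles. Call a triangle of the chain {\it moderate} if $1\le|f(u)-h|\le2$ at each of its vertices $u$. Let $w_v$ be the number of moderate triangles divided by $N$.

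For $h'$ slightly above $h$, a single isoline at level $h'$ runs through the whole chain, and it meets only triangles that meet $\xi(v)$. By \eqref{eq:gap}, it continues to cross the same edges for all $h'\in(h,h+2/N)$. These isolines thus belong to a strip whose level interval has lower end $h$ and length at least $2/N$. Let $A_v^+$ be the union of those with $h'\in(h,h+1/N)$. Define $A_v^-$ in the same way for $h'\in(h-1/N,h)$, and put $A_v=A_v^+\cup A_v^-$.

(a) Condition on $h$ and on the colors of the other vertices. This determines the event of Lemma~\ref{lem:long}(b), the number $N$ and the chain. The other values remain independent. Since $|h|\le1$, each has density at most $C$, and each satisfies $1\le|f(u)-h|\le2$ with probability at least $c$. So \eqref{eq:gap} has probability at least $(1-C/N)^{3N}\ge c$. Given \eqref{eq:gap}, each triangle of the chain is still moderate with probability at least $c$. Lemma~\ref{lem:long}(b) now gives (a).

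(b) The set $A_v^+$ lies in the lower half of the level interval of its strip, and the lower end of that interval determines $v$. The corresponding statement holds for $A_v^-$ and the upper half. Hence all these sets are disjoint. The other claims follow from $N\ge\kappa R^{7/4}$ and \eqref{eq:size}.

(c) In a moderate triangle the gradient is bounded, and the level segments with $|h'-h|\le1/2$ have length at least $c$. Each of $A_v^\pm$ therefore has area at least $c/N$ in that triangle, so $\mu(A_v^\pm)\ge cw_v$.

The two sets lie on opposite sides of the closed curve $\gamma\subset\xi(v)$, so they lie in different cells of $\M$. No isoline meets $\xi(v)$. Thus, if no member of $S$ lies in $A_v$, the connected set $A_v\cup\gamma$ is contained in one cell $V$ of $\V(S)$.

A probability vector with largest entry $p$ has entropy at least $-\log p\ge1-p$. So $V$ contributes at least $\mu(V\setminus M_V)$ to $n^2H(\M|\V(S))$, where $M_V\in\M$ has the largest overlap with $V$. For each $v$ with $A_v\subset V$, at least one of $A_v^\pm$ lies in $V\setminus M_V$. Summing and using disjointness proves (c).
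\end{IEEEproof}

By (a), $\E\sum_vw_v\ge cn^2/R$. By (b), at most $C|S|R^{-7/4}$ of the sets $A_v$ contain a member of $S$. So (c) gives
\[
\E H(\M|\V)\ge cR^{-1}-CbR^{-7/4}.
\]
Take $R=Bb^{4/3}$ with a large constant $B$, which is allowed when $1\le b\le cn^{3/4}$. This proves the lower bound in Theorem~\ref{thm:main}(b).

\section{Optimal strategies and the value of feedback}\label{sec:machine}

\subsection{The zero level strategy}

For small budgets the robot need not look for critical points at all.

\begin{algorithm}[h]
\caption{Zero level strategy with row spacing $R$}\label{alg:zero}
\begin{algorithmic}[1]
\STATE Sweep the rows of $G_R$ in order, in alternating directions.
\STATE On reading $f=0$ at a point of an untraced isoline, trace that isoline, return to the point, and resume the sweep.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:zero} outputs $S_R$ and travels at most $Cn^2/R+2|S_R|$. By Lemma~\ref{lem:grid} and \eqref{eq:count}, there is a constant $C_1$ such that
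\[
D_n(C_1R^{-1/4})\le2\log R+C
\]
for every integer $R\in[1,n]$. Given $0<b\le1$, take $R=\lceil(C_1/b)^4\rceil$ if this is at most $n$. In all other cases $b\le Cn^{-1/4}$, and by \eqref{eq:count} it suffices to trace nothing. This proves the upper bound in Theorem~\ref{thm:main}(a).

\subsection{The contour tree strategy}

Root the contour tree at the corner $0$. For a strip $\sigma$, let $v(\sigma)$ be its end nearer the root, and let $N(\sigma)$ be the common size of its isolines. Let $U(\sigma)$ be the union, over these isolines, of the side that does not contain the root. Put $\rho(\sigma)=\diam U(\sigma)$. Then $\sigma\subset U(\sigma)$, and $\rho$ does not increase from a strip to its descendants.

\begin{lemma}\label{lem:tree}
For $r\ge1$,
\begin{equation}\label{eq:tree}
\E\sum_{\rho(\sigma)\le r}N(\sigma)\le Cn^2r^{3/4},\qquad
\E\sum_{\rho(\sigma)>r}\mu(\sigma)\le Cn^2/r .
\end{equation}
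Moreover, $\sum N(\sigma)\le Cn^2$ for any family of strips in which no member is an ancestor of another.
\end{lemma}
\begin{IEEEproof}
If $\rho(\sigma)\le r$, every triangle that meets $\sigma$ also meets $\xi(v(\sigma))$ and is within distance $r$ of $v(\sigma)$. Each vertex is an end of at most six strips. Summing \eqref{eq:pair} gives the first bound.

For the second bound we may assume $r\le n$. If $x\in\sigma$, then $\sigma\subset\Lambda_d(x)$ with $d=1+\diam\xi(x)$. If $d<\min(r/2,\|x\|)$, then $X\setminus\Lambda_d(x)$ is connected and contains the root. In that case $U(\sigma)\subset\Lambda_d(x)$, so $\rho(\sigma)<r$. By \eqref{eq:tail}, the point $x$ therefore lies in a strip with $\rho>r$ with probability at most $C/r+C/\|x\|$. Integrate over $X$.

For the last claim, each triangle that meets $\sigma$ has a vertex in $U(\sigma)$. The sets $U(\sigma)$ of the family are disjoint, and each vertex belongs to at most six triangles.
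\end{IEEEproof}

Fix $R\ge1$ and put $J=\lceil\log R\rceil$. A strip has {\it class} $0$ if $\rho\le R$. It has class $j\in\{1,\dots,J\}$ if $2^{j-1}R<\rho\le2^jR$. The remaining strips have no class. Let $m_j=\lceil2^{7j/8}\rceil$. Step~3 of the following algorithm is an instance of Baker's shifting technique \cite{Baker}.

\begin{algorithm}[h]
\caption{Contour tree strategy with scale $R$}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:zero} with spacing $1$. This reads every vertex value. Compute the contour tree.
\STATE For each $j\le J$, mark every strip of class $j$ that has no parent of class $j$.
\STATE For each $j\le J$, group the strips of class $j$ by their depth in the tree modulo $m_j$. Among the $m_j$ groups, mark one with the least total size.
\STATE Sweep the vertices again. On reaching $v(\sigma)$ for a marked strip $\sigma$, trace an isoline of $\sigma$ with level very close to $f(v(\sigma))$, and return.
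\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
There is a constant $C_2$ such that $D_n(C_2R^{3/4})\le C/R$ for all $R\ge1$, and $D_n(C_2n^{3/4})=0$.
\end{proposition}
\begin{IEEEproof}
{\it Distance.} The two sweeps, the zero isolines and the detours to the marked strips cost at most $Cn^2$ in expectation. A marked strip costs at most $2N(\sigma)$ more. Because $\rho$ is monotone, no strip of class $j$ marked in Step~2 is an ancestor of another such strip. By Lemma~\ref{lem:tree}, the expected distance is at most
\[
C(J+1)n^2+Cn^2\sum_{j=0}^J\frac{(2^jR)^{3/4}}{m_j}\le C_2n^2R^{3/4}.
\]

{\it Entropy.} Assign each strip that has a class to its nearest marked ancestor, counting the strip itself as an ancestor. The strips assigned to one marked strip form a {\it piece}. The strips with no class form one further piece. As the levels in Step~4 approach their limits, the partition cut out by the isolines of that step converges in measure to the partition $\mathcal W$ into pieces. Conditional entropy is continuous under this convergence and is bounded by \eqref{eq:count}. It therefore suffices to bound $\E H(\M|\mathcal W\vee\V(S_1))$, where $\vee$ denotes common refinement.

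By Step~2, the strips of a piece all have the same class. By Step~3, a piece of class $j$ spans at most $m_j$ generations, so it contains at most $6^{m_j}$ strips. Since $m_0=1$, a piece of class $0$ is a single strip. Let $Y$ be the union of the strips with no class, all of which have $\rho>R^2$. By \eqref{eq:count} and \eqref{eq:tree},
\[
\E H(\M|\mathcal W\vee\V(S_1))\le C\sum_{j=1}^J\frac{m_j}{2^jR}+\frac1{n^2}\,\E\int_Y\log K_1\,d\mu .
\]
The first term is at most $C/R$. For the second, \eqref{eq:tree} gives $\E\mu(Y)\le Cn^2/R^2$, and \eqref{eq:gridtail} gives $\E\log^2K_1(x)\le C$. The Cauchy--Schwarz inequality bounds it by $C/R$ as well.

If $R=n$, every strip has class $0$. Then $\mathcal W$ refines $\M$, and the limiting entropy is zero.
\end{IEEEproof}

This gives Theorem~\ref{thm:main}(c), and it gives $D_n(b)\le Cb^{-4/3}$ for $b\ge C_2$. For $1\le b\le C_2$, use $D_n(b)\le D_n(1)\le C$. The proof of Theorem~\ref{thm:main} is complete.

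\subsection{Open loop scans}

A {\it scan} fixes a locally finite set $\Pi$ of levels before seeing the field. It traces the set $S^\Pi$ of all isolines at those levels. The resulting partitions are those used in \cite{BB} to define the entropy of a function. The open loop benchmark simulated in \cite{BB} is related but different, since it spaces its levels along random gradient lines.

\begin{theorem}\label{thm:scan}
For the field of Section~\ref{sec:top}, let $n\ge n_0$ and $1\le b\le cn^{3/4}$.
\begin{itemize}
\item[(a)] Every scan with $\E|S^\Pi|\le bn^2$ satisfies $\E H(\M|\V(S^\Pi))\ge c/b$.
\item[(b)] The scan with $\Pi=b^{-1}\mathbb Z$ satisfies $\E|S^\Pi|\asymp bn^2$ and
\[
cb^{-4/7}\le\E H(\M|\V(S^\Pi))\le Cb^{-4/7}\log(2b).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The expected length of $\{f=h\}$ in one triangle is at least $c$ for $|h|\le2$, and it is at most $Ce^{-h^2/2}$ for all $h$. This gives the length estimate in (b).

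For the lower bounds, let $k$ be the number of levels of $\Pi$ in $[-2R^{-3/4},2R^{-3/4}]$. Suppose that $\max(R_0,1/\kappa)\le R\le c_1n$ and $k\le\kappa R/2$. Then at least half of the interval $|h|\le R^{-3/4}$ is farther than $\kappa^{-1}R^{-7/4}$ from $\Pi$. When $f(v)$ lies in that part, no member of $S^\Pi$ lies in $A_v$. Proposition~\ref{prop:collar} then gives $\E H(\M|\V(S^\Pi))\ge c/R$. In (a) we have $k\le Cb$, and we take $R=Bb$ with a large constant $B$. In (b) we have $k\le1+4bR^{-3/4}$, and we take $R=Bb^{4/7}$.

For the upper bound, let $Y$ be the set of $x$ such that $|f(u)-f(x)|\le1/b$ for some vertex $u$ of a triangle meeting $\xi(x)$. If $x\notin Y$, the strip of $x$ contains isolines at both neighboring levels of $\Pi$, so the cell of $x$ lies in one strip.

A given vertex $u$ at distance $d>0$ from $x$ puts $x$ in $Y$ with probability at most $Cb^{-1}d^{-5/4}$. For $d\ge10$ this follows as in \eqref{eq:pair}, because $f(u)$ is independent of $f(x)$ and of the two arm events. For $d<10$ it holds because $f(u)-f(x)$ is Gaussian with standard deviation at least $cd$. Sum over $u$ with $d\le R+1$, integrate over $x$, and use \eqref{eq:tail} for contours of diameter greater than $R$. With $R=b^{4/7}$, this gives
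\[
n^{-2}\,\E\mu(Y)\le C/R+CR^{3/4}/b\le Cb^{-4/7}.
\]
Since $S_1\subset S^\Pi$, the bounds \eqref{eq:count} and \eqref{eq:gridtail} give, for every $t>0$,
\[
\E H(\M|\V(S^\Pi))\le n^{-2}\,\E\int_Y\log K_1\,d\mu\le Ctb^{-4/7}+Ce^{-ct}.
\]
Take $t$ to be a large multiple of $\log(2b)$.
\end{IEEEproof}

\section{Critical level sets of a time-varying field}\label{sec:time}

Let $\tilde f$ be an independent copy of $f$, and put $f_t=f\cos t+\tilde f\sin t$. This process is stationary in time, and each $f_t$ has the law of $f$. Vertices change type only when two neighbors have equal values, which happens $O(n^2)$ times per period. The contour tree is also rearranged at an {\it interchange}, when two nonadjacent saddles lie on a common contour \cite{Agarwal}. The next theorem shows that interchanges are far more frequent. Its first part gives the expected size of the arrangement of critical contours, known in computational geometry as the height level map \cite{dBvK}.

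\begin{theorem}\label{thm:time}
For the field of Section~\ref{sec:top} and $n\ge n_0$, both of the following quantities are $\asymp n^{11/4}$:
\begin{itemize}
\item[(a)] the expected total length of the contours through the critical vertices of $f$;
\item[(b)] the expected number of interchanges of $f_t$ for $0\le t<\pi$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Put $R=c_1n$.

(a) Summing \eqref{eq:pair} over vertices and triangles gives the upper bound. By Lemma~\ref{lem:long}(b), the expected number of saddles whose contour has size at least $\kappa R^{7/4}$ is at least $cn^2/R$. With \eqref{eq:size}, this gives the lower bound.

(b) For vertices $u\ne v$, there is almost surely exactly one $t\in[0,\pi)$ with $f_t(u)=f_t(v)$. This time depends only on $f(u)-f(v)$ and $\tilde f(u)-\tilde f(v)$. These differences are independent of the corresponding sums and of all other vertex values. So at that time the common value is Gaussian with variance $1/2$, and the other values are independent standard Gaussians. Let $\varphi$ be the density of the common value. The expected number of interchanges is
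\[
\sum_{\{u,v\}}\int p_h(u,v)\varphi(h)\,dh,
\]
where the sum is over nonadjacent pairs, and $p_h(u,v)$ is the probability that $u$ and $v$ are saddles on a common contour given $f(u)=f(v)=h$. This event requires two arms to distance $\|u-v\|/3$ around each vertex. By \eqref{eq:int}, each integral is at most $C\|u-v\|^{-5/4}$, and the upper bound follows.

For the lower bound, fix $|h|\le R^{-3/4}$. Consider the pairs $(u,v)$, with $u$ central, for which one loop at level $h$ of diameter at most $n/8$ meets a triangle at $u$ and a triangle at $v$. By Lemma~\ref{lem:long}(a), their expected number is at least $cn^2R^{-1/4}R^{7/4}\ge cn^{7/2}$. Only $O(n^2)$ pairs have $\|u-v\|\le5$, and we discard them.

For each remaining pair, the hexagons $O_u$ and $O_v$ are disjoint and lie in $X$. The loop contains a strand in $X$ that joins their boundaries and stays outside both. The existence of such a strand does not involve $u$, $v$ or their neighbors. Apply the local recoloring from the proof of Lemma~\ref{lem:long}(b) at both ends. With conditional probability at least $c$, it makes $u$ and $v$ saddles on a common contour. Hence $\sum p_h(u,v)\ge cn^{7/2}$, and integrating over $|h|\le R^{-3/4}$ gives $cn^{11/4}$.
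\end{IEEEproof}

\section{Conclusions and Open Problems}\label{sec:end}

For independent Gaussian heights on the triangular lattice, we have found the tradeoff between distance and the conditional entropy of \cite{BB}. It is determined to within a bounded number of bits for $b\le1$, and to within a constant factor for $1\le b\le cn^{3/4}$. The two ranges call for different behavior. In the first, a sparse sweep that follows the zero level is optimal to this precision, and advance knowledge of the field would save only a bounded number of bits. In the second, choosing isolines from the contour tree gives the exponent $4/3$, while no scan of fixed levels has an exponent better than $1$.

The main open problem is to prove the same law for smooth Gaussian fields with rapidly decaying correlations, including the field simulated in \cite{BB}. Universality of planar percolation suggests the same exponents. A proof along the present lines would need versions of (P1) and (P4) for those fields, together with replacements for the steps that use the independence of single vertex values.

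A second problem concerns limited memory. Algorithm~\ref{alg:tree} stores the whole field, and we do not know whether a rule based only on local information, such as the Euler characteristic rule of \cite{BB}, can reach the exponent $4/3$. Finally, Theorem~\ref{thm:time} counts changes in the critical level sets but does not measure the information they destroy. It remains to find the speed at which a robot must travel to hold the conditional entropy of a changing field below a given value.

\end{document}
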